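# Computational Complexity of Eigentasks and Generalization Error in Basis-Encoded Quantum Reservoirs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eigentask Learning protects a quantum reservoir from sampling noise by keeping only its least noisy output functions. We ask how hard these functions are to find when the circuit is known exactly. We study ideal circuits that receive a uniformly random basis state and are measured on all qubits. For any real Hamiltonian given as an average of Pauli strings, we construct such a circuit whose least noisy nonconstant eigentasks encode the eigenvectors of the Hamiltonian, in order. Its output probabilities can nevertheless be computed and sampled classically. Estimating the smallest nontrivial noise-to-signal ratio to inverse-polynomial precision is therefore QMA-complete. For efficiently computable binary targets, polynomially many shots and unlimited training data, estimating the generalization error to constant precision is BQP-complete when all eigentasks are kept. It is QMA-complete when only the leading ones are kept, under a promise that near-ties at the cut do not affect the target. The construction also shows that the spectral gap of local stoquastic frustration-free Hamiltonians is QMA-complete at inverse-polynomial precision. All hardness results are worst-case.

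## I. Introduction

A quantum reservoir computer sends classical data through an untrained circuit and fits a linear function of the outcome probabilities. These probabilities are estimated from finitely many shots, so every readout carries sampling noise. Eigentask Analysis [1] sorts the available readouts by their noise-to-signal ratios (NSRs). Eigentask Learning keeps only the least noisy ones.

Hu and Gao [2] used the replica method to compute the generalization error of this scheme and to choose its truncation. Their analysis takes the eigentasks as known, and they suggest that the low-noise ones should be the easier ones to obtain. For $L$ qubits, however, the definition involves an eigenproblem of size $2^L$. A recent experiment restricts it to small subsets of qubits for this reason [3]. Other recent finite-shot studies [4, 5] address statistical cost. We have found no work on the computational question: *given the circuit, how hard is it to determine its least noisy eigentask, or the error made after truncation?*

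We answer this question for reservoirs that encode the input as a basis state. At the precisions specified below, both the lowest nontrivial NSR and the truncated error are complete for QMA, the quantum analogue of NP. The untruncated error is complete for BQP, so a quantum computer can estimate it efficiently. Moreover, the leading eigentask cannot always be approximated by a small circuit unless QMA equals QCMA, its variant with classical witnesses. All of this hardness occurs already in classically simulable reservoirs.

The underlying problem concerns the second largest eigenvalue of an exponentially large stochastic matrix. The closest earlier results are the following.

- Janzing and Wocjan [6] embedded quantum computations in random walks by doubling the state space to record signs. With this device, the *smallest* eigenvalue of a stochastic matrix [7] and of a sparse graph [8] were shown to be QMA-complete. Doubling does not control the second largest eigenvalue, because the sign-symmetric sector can have exponentially many eigenvalues above the ones of interest.
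- Bookatz, Jordan, Liu and Wocjan [9] proved QMA-completeness of non-expansion for *quantum* channels.
- For classical chains, Bhatnagar, Bogdanov and Mossel [10] showed that testing polynomial-time mixing is coNP-hard and lies in coAM.
- For stoquastic Hamiltonians, deciding frustration-freeness is MA-complete and the ground energy is StoqMA-complete [11].

We obtain QMA-hardness at the second largest eigenvalue of a classical chain. The tool is the degree-two case of the short code of Barak *et al.* [12], which was introduced to study hardness of approximation. Its leading nonconstant eigenspace is a copy of the real $n$-qubit Hilbert space. Our observation is that Pauli strings act on this eigenspace, signs included, through permutations of the code. A Hamiltonian can thus be placed directly below the constant function.

Sec. II fixes the model. Sec. III states the construction and its consequences for the spectrum, and Sec. IV applies it to Eigentask Learning. Sec. V discusses limitations. The proofs are in the appendices.

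## II. Eigentask Analysis for Basis-Encoded Reservoirs

A *basis-encoded reservoir* is a Clifford+T circuit $\hat U$ on $L$ qubits. The input $u$ is uniform on $\{0,1\}^L$, and the $K=2^L$ features are

$$x_k(u)=|\langle k|\hat U|u\rangle|^2=:T_{uk}. \tag{1}$$

The matrix $T$ is doubly stochastic. It maps readout weights $r$ to the function $(Tr)(u)=r\cdot x(u)$. Functions carry the inner product $\mathbb E_u[fg]$.

The eigen-NSRs $\beta_k^2$ and weights $r^{(k)}$ solve $\mathbf V r=\beta^2\mathbf G r$, where $\mathbf G=\mathbb E_u[xx^\top]$ and $\mathbf V=\mathbb E_u[\mathrm{diag}(x)-xx^\top]$ [1]. Here $\mathbf G=T^\top T/K$ and $\mathbf V=I/K-\mathbf G$. The orthonormal eigentasks $y^{(k)}=Tr^{(k)}$ therefore satisfy

$$TT^\top y^{(k)}=\mu_k\,y^{(k)},\qquad \mu_k=\frac1{1+\beta_k^2},\qquad 1=\mu_1\ge\mu_2\ge\cdots . \tag{2}$$

We take $y^{(1)}=1$ and complete the basis with null vectors of $TT^\top$, for which $\beta_k^2=\infty$. The number $\sqrt{\mu_2}$ is the maximal correlation [13] between the input and one shot.

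Let $f=\sum_k a_ky^{(k)}$ be a target with $\mathbb E_u[f^2]=1$. With $S$ shots, the measured eigentasks are orthogonal and have second moments $1+\beta_k^2/S$. The least mean-square error of a linear readout of the first $K_L$ of them is

$$E(K_L)=1-\sum_{k\le K_L}a_k^2\,h_S(\mu_k),\qquad h_S(\mu)=\frac{S\mu}{1+(S-1)\mu}. \tag{3}$$

This is the generalization error with unlimited training data. The finite-data formula of Ref. [2] multiplies it by a factor that does not depend on the circuit.

Throughout, complexity classes are classes of promise problems, and reductions run in deterministic polynomial time. "Polynomial" refers to the size of the instance.

## III. Eigen-NSR Spectrum and Its Complexity

A *Pauli average* on $n$ qubits is a matrix $A=\frac1R\sum_{i=1}^RP_i$, given as a list with repetitions allowed. Here $R$ is a power of two, and each $P_i$ has the form $\pm X^{\mathbf a}Z^{\mathbf b}$ with $\mathbf a,\mathbf b\in\mathbb F_2^n$ and $\mathbf a\cdot\mathbf b=0$. Such a matrix is real and symmetric, with norm at most one.

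**Theorem 1.** *From a Pauli average $A$ one can construct in polynomial time a basis-encoded reservoir on $O(n^2+\log R)$ qubits with the following properties.*

*(a) Its features can be computed exactly, and its shots sampled exactly, in classical polynomial time.*

*(b) There is an isometry $J$ from $\mathbb R^{2^n}$ into the mean-zero functions such that*

$$T=1\ \oplus\ \tfrac12\,JAJ^{-1}\ \oplus\ T',\qquad \|T'\|\le\tfrac14 . \tag{4}$$

*The three blocks act on the constants, the range of $J$, and the orthogonal complement of both. Moreover, $J|0^n\rangle=(-1)^{u_1}$.*

Let $\hat H$ be a Pauli average with eigenvalues $e_1\ge\dots\ge e_{2^n}$ and real orthonormal eigenvectors $\psi_j$. Applying Theorem 1 to $A=(3I+\hat H)/4$ gives

$$\beta_{j+1}^2=\frac{64}{(3+e_j)^2}-1,\qquad y^{(j+1)}=J\psi_j,\qquad r^{(j+1)}=\frac{8}{3+e_j}J\psi_j \tag{5}$$

for $1\le j\le 2^n$. These eigen-NSRs lie in $[3,15]$, and all later ones are at least $15$.

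Three remarks help to interpret Eq. (5). First, the map $J$ is explicit. Part of the input lists the coefficients of a quadratic polynomial $q$ over $\mathbb F_2^n$, and

$$(J\psi)(q)=\sum_{z\in\mathbb F_2^n}\psi_z\,(-1)^{q(z)}. \tag{6}$$

Second, the case $n=1$ can be checked by hand. Then $q$ is the pair of bits $(q(0),q(1))$. The string $X$ swaps them and $Z$ flips the second. The reservoir also flips each bit independently with probability $1/4$, and this noise has eigenvalues $1,\frac12,\frac12,\frac14$.

Third, a constant number of shots suffices to resolve each eigentask in Eq. (5). The hardness below does not come from exponentially weak signals.

**Theorem 2.** *Let a basis-encoded reservoir, an index $j$ and thresholds $0\le\theta_1<\theta_2$ be given, with $j$, $\theta_2$ and $1/(\theta_2-\theta_1)$ polynomially bounded. Deciding whether $\beta_j^2\le\theta_1$ (yes) or $\beta_j^2\ge\theta_2$ (no) is QMA-complete. It remains QMA-hard for $j=2$ on the reservoirs of Theorem 1, with $\beta_2^2\in[3,15]$.*

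Very crude estimates are hard as well. The second part below shows that containment in QMA is unlikely to extend to arbitrary encodings.

**Theorem 3.** *Fix a polynomial $p\ge3$ in the instance size.*

*(a) For basis-encoded reservoirs, distinguishing $\beta_2^2\le2$ from $\beta_2^2\ge p$ is QCMA-hard.*

*(b) Suppose instead that a classical circuit maps a uniform bit string $u$ to a quantum circuit $\hat U(u)$, and that $x_k(u)=|\langle k|\hat U(u)|0\rangle|^2$. Distinguishing $\beta_2^2=0$ from $\beta_2^2\ge p$ is then $\mathrm{NP}^{\mathrm{PP}}$-hard.*

The construction also settles two problems that do not mention learning. Call a local Hamiltonian *stoquastic and frustration-free* if its terms are positive semidefinite, have real nonpositive off-diagonal entries, and share a null vector.

**Theorem 4.** *The following problems are QMA-complete when the two thresholds are inverse-polynomially separated.*

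*(a) A circuit of NOT, CNOT and Toffoli gates computes $(q,s)\mapsto(g_s(q),s)$. The walk $q\to g_s(q)$ with uniform $s$ is promised to have a symmetric transition matrix. Decide whether its second largest eigenvalue is above the upper threshold (yes) or below the lower one (no).*

*(b) A 6-local stoquastic frustration-free Hamiltonian has terms of norm at most one and a unique ground state. Decide whether its spectral gap is below the lower threshold (yes) or above the upper one (no).*

## IV. Eigentask Learning

We now turn to the error in Eq. (3). An instance consists of a basis-encoded reservoir, a classical circuit for a target $f:\{0,1\}^L\to\{\pm1\}$, and a polynomially bounded shot number $S$.

For the truncated problem we are also given polynomially bounded $K_L<K$ and $1/\Delta$. Ties at the cut would make $E(K_L)$ ambiguous, so we promise that

$$a_k=0\quad\text{whenever}\quad \mu_{K_L}-\Delta<\mu_k<\mu_{K_L+1}+\Delta . \tag{7}$$

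This holds for every target if $\mu_{K_L}-\mu_{K_L+1}\ge\Delta$.

**Theorem 5.** *(a) Deciding whether $E(K)\ge2/3$ (yes) or $E(K)\le1/3$ (no) is BQP-complete.*

*(b) Under promise (7), deciding whether $E(K_L)\ge2/3$ (yes) or $E(K_L)\le1/3$ (no) is QMA-complete.*

*Both problems remain hard on the reservoirs of Theorem 1 with the target $f(u)=(-1)^{u_1}$. In (b), hardness holds for $K_L=2$ and every fixed $S\ge13$, with $E(2)$ equal to either $1$ or $55/(9S+55)$.*

The reason for the difference is as follows. Without truncation, only the eigentasks that overlap the target matter, and the target itself supplies a quantum state that probes them. After truncation, one must also know whether an unrelated eigentask has displaced the useful one.

One might still hope that the leading eigentask has a short description, even if that description is expensive to find. This too would collapse two complexity classes. Say that a quantum circuit *represents* a function $g$ if its $\pm1$ output on input $u$ has mean $g(u)$.

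**Theorem 6.** *Suppose there is a polynomial $p$ with the following property. For every reservoir in Eq. (5), some quantum circuit of size at most $p$ represents a function $g$ with $|\mathbb E_u[gy]|\ge1/p$, for some normalized eigentask $y$ of eigen-NSR $\beta_2^2$. Then $\mathrm{QMA}=\mathrm{QCMA}$.*

By Eq. (5), the same statement applies to the readout weights $r^{(2)}$, regarded as a function of the measured string. The theorem places no limit on the data or computation used to find the circuit.

## V. Discussion

Even in a classically simulable reservoir, the low-noise end of the spectrum can reproduce the full spectrum of any Pauli average. A small NSR makes an eigentask cheap to measure once its weights are available, but it does not make the weights easy to compute or to store. The guarantees of Ref. [2] therefore need further structure before they yield an algorithm that is efficient in the number of qubits.

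Our results concern worst-case ideal circuits. They do not cover random or shallow reservoirs, analog encodings, or hardware noise.

The QMA-hard instances also have closely spaced eigen-NSRs. Theorem 5(b) turns this fine spacing into a constant change in the error. For $\beta_2^2$ itself at constant precision, we prove only QCMA-hardness and containment in QMA. Equation (5) loses just a constant factor in precision, so QMA-hardness at constant precision would follow from the quantum PCP conjecture.

## Appendix A: Construction of the Reservoir

This appendix proves Theorem 1. We first build a classical channel and then realize it by a unitary with no ancillas and no discarded qubits.

### 1. Noise on quadratic polynomials

Let $\mathcal Q$ be the space of functions $\mathbb F_2^n\to\mathbb F_2$ of degree at most two. An element is stored as its $1+n+\binom n2$ coefficients, with the constant coefficient first. For real functions $\varphi$ on $\mathcal Q$, define

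$$(W\varphi)(q)=\mathbb E\,\varphi(q+\ell\ell'),$$

where $\ell,\ell'$ are independent uniform affine functions.

The functions $\chi_z(q)=(-1)^{q(z)}$ are distinct nonconstant characters of $\mathcal Q$. Hence the map $J:|z\rangle\mapsto\chi_z$ of Eq. (6) is an isometry into the mean-zero functions, and $J|0^n\rangle$ is the sign of the first bit.

The next lemma is the short-code property [12] that we need. In degree two it has a direct proof.

**Lemma A.** *The operator $W$ is symmetric. It equals $1$ on the constants and $1/2$ on the range of $J$, and it has norm at most $1/4$ on the orthogonal complement of both.*

*Proof.* Every character is $(-1)^{\Lambda(q)}$ for a linear functional $\Lambda$ on $\mathcal Q$. Let $B(\ell,\ell')=\Lambda(\ell\ell')$, a symmetric bilinear form on the affine functions. The character is an eigenfunction of $W$ with eigenvalue

$$\mathbb E(-1)^{B(\ell,\ell')}=\Pr_\ell\,[B(\ell,\cdot)=0]=2^{-\operatorname{rank}B}.$$

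The products $\ell\ell'$ span $\mathcal Q$, so rank zero means $\Lambda=0$. Evaluation at a point has rank one.

Conversely, suppose $B$ has rank one. By symmetry, $B(\ell,\ell')=\phi(\ell)\phi(\ell')$ for a nonzero linear functional $\phi$. Since $\ell^2=\ell$,

$$\phi(\ell)=B(\ell,\ell)=B(\ell,1)=\phi(\ell)\phi(1),$$

which forces $\phi(1)=1$. Let $z$ be the point whose $i$th coordinate is the value of $\phi$ on the $i$th coordinate function. Then $\phi$ is evaluation at $z$, and hence so is $\Lambda$. Every remaining character has rank at least two. ∎

### 2. Pauli strings as permutations

For $P=(-1)^cX^{\mathbf a}Z^{\mathbf b}$, define an affine bijection of $\mathcal Q$ by

$$(\pi_Pq)(z)=q(z+\mathbf a)+\mathbf b\cdot z+c .$$

The operator $O_P\varphi=\varphi\circ\pi_P$ is orthogonal and fixes the constants. It satisfies

$$O_P\chi_z=(-1)^{c+\mathbf b\cdot z}\chi_{z+\mathbf a},\qquad\text{that is,}\qquad O_PJ=JP .$$

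It therefore preserves all three subspaces of Lemma A.

Let the seed $s=(i,\ell,\ell')$ consist of $m=\log_2R+2(n+1)$ bits, and set

$$g_s(q)=\pi_{P_i}(q)+\ell\ell' .$$

Each $g_s$ is a bijection. For uniform $s$, the transition operator of $q\to g_s(q)$ is

$$T_0=\Big(\frac1R\sum_iO_{P_i}\Big)W=1\oplus\tfrac12JAJ^{-1}\oplus T_0',\qquad\|T_0'\|\le\tfrac14 . \tag{A1}$$

The operator $T_0$ is also symmetric. Indeed, $\mathbf a\cdot\mathbf b=0$ makes $\pi_P$ an involution, so $O_P$ is symmetric. The law of $\ell\ell'$ is invariant under translations of $z$, so $O_P$ commutes with $W$.

The map $F_0(q,s)=(g_s(q),s)$ has a polynomial-size circuit of NOT, CNOT and Toffoli gates with no extra wires:

- Gaussian elimination writes each $\pi_{P_i}$ in terms of NOT and CNOT gates. We control these gates on the index register being equal to $i$.
- A multiply controlled NOT reduces to linearly many Toffoli gates with one borrowed wire in an arbitrary state [14]. We borrow a bit of $\ell$.
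- Each coefficient of $\ell\ell'$ is a sum of products of two seed bits, so it can be added with Toffoli gates.

### 3. Realization by a unitary

The seed must come from the quantum measurement, and the registers that supply it must not create new low-noise eigentasks.

Add two registers $w,v\in\mathbb F_2^{5m}$. Write $v=(v_0,\dots,v_4)$ in blocks of $m$ bits, and put $s(v)=v_0+v_1v_2+v_3v_4$, with bitwise products. Define

$$F(q,w,v)=\big(g_{s(v)}(q),\,w+v,\,v\big),\qquad \hat U=\mathrm{Had}_v\,F\,\mathrm{Had}_v ,$$

where $\mathrm{Had}_v$ applies a Hadamard gate to each qubit of the last register. To implement $F$, add $v$ to $w$, overwrite $v_0$ by $s(v)$, apply $F_0$, and restore $v_0$. The number of qubits is $1+n+\binom n2+10m$.

In a matrix element of $\hat U$, only the intermediate value $v=w+w'$ contributes. Hence

$$|\langle q',w',v'|\hat U|q,w,v''\rangle|^2=2^{-10m}\,\mathbf 1\big[q'=g_{s(w+w')}(q)\big]. \tag{A2}$$

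This proves part (a): to sample a shot, draw $w'$ and $v'$ uniformly and compute $q'$.

For part (b), decompose functions into the orthogonal sectors

$$\{\varphi(q)\,(-1)^{\alpha\cdot w+\alpha'\cdot v}\},\qquad \alpha,\alpha'\in\mathbb F_2^{5m}.$$

By Eq. (A2), $T$ vanishes on the sectors with $\alpha'\ne0$. It preserves each sector with $\alpha'=0$ and acts there as

$$\varphi\mapsto\mathbb E_s\big[c_\alpha(s)\,\varphi\circ g_s\big],\qquad c_\alpha(s)=\mathbb E\big[(-1)^{\alpha\cdot v}\mid s(v)=s\big],$$

with $s$ uniform. For $\alpha=0$ this is $T_0$.

Now let $\alpha=(\alpha_0,\dots,\alpha_4)\neq0$. Given $s$, the blocks $v_1,\dots,v_4$ are uniform and $v_0=s+v_1v_2+v_3v_4$. If $\alpha_0=0$, then $c_\alpha(s)=0$. Otherwise the expectation factorizes over the $m$ bit positions. A position where $\alpha_0$ equals one contributes two factors of the form

$$\mathbb E_{t,t'\in\mathbb F_2}(-1)^{tt'+\text{affine}(t,t')}=\pm\tfrac12 .$$

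Thus $|c_\alpha(s)|\le1/4$. Composition with $g_s$ preserves norms, so $T$ has norm at most $1/4$ on this sector. Together with Eq. (A1), this gives Eq. (4). ∎

## Appendix B: Measuring Eigen-NSRs on a Quantum Computer

A circuit has *acceptance operator* $Q$ if it accepts every state $\psi$ with probability $\langle\psi|Q|\psi\rangle$.

For the copying isometry $C|u\rangle=|u,u\rangle$, Eq. (1) gives

$$C^\dagger(\hat U\otimes\hat U^*)\,C=T^\top, \tag{B1}$$

where $\hat U^*$ is the entrywise conjugate. Consider the circuit that copies, applies $\hat U\otimes\hat U^*$, uncopies, and accepts if the second register is zero. Its acceptance operator is $TT^\top$.

**Lemma B.** *Let a polynomial-size circuit have acceptance operator $Q$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and orthonormal eigenvectors $y_k$. Let $j$ and $1/\eta$ be polynomially bounded.*

*(i) There is a polynomial-size measurement whose output on $\sum_kc_ky_k$ has the following law. An index $k$ is drawn with probability $|c_k|^2$, and a number $\tilde\mu\in[0,1]$ is reported. Except with exponentially small probability, $|\tilde\mu-\mu_k|\le\eta$.*

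*(ii) For any given $t$, there is a polynomial-size verifier that accepts some state with probability at least $0.9$ if $\mu_j\ge t$. It accepts every state with probability at most $0.1$ if $\mu_j\le t-\eta$.*

*Proof.* The procedure of Marriott and Watrous [15] uses $O(M)$ calls to the circuit and its inverse to implement the measurement with elements

$$\binom Mi Q^i(I-Q)^{M-i},\qquad 0\le i\le M .$$

Report $\tilde\mu=i/M$. For a large enough polynomial $M$, Hoeffding's inequality gives (i).

For (ii) we use antisymmetrization, as in Ref. [7]. The verifier receives $j$ registers and rejects unless a projection onto their antisymmetric subspace succeeds. This projection is implemented, up to exponentially small error, by applying a signed permutation controlled on a uniform superposition and testing that the control is unchanged. The verifier then measures each register as in (i), with accuracy $\eta/3$. It accepts if every estimate is at least $t-\eta/2$.

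Let $b(\mu)$ be the probability that an eigenvector of eigenvalue $\mu$ passes. This binomial tail is nondecreasing in $\mu$. Slater determinants of the $y_k$ diagonalize $b(Q)^{\otimes j}$ on the antisymmetric subspace, so the best acceptance probability is $\prod_{k\le j}b(\mu_k)$. It is exponentially close to one in the first case and exponentially small in the second. ∎

## Appendix C: Complexity of the Spectrum

### 1. Proof of Theorem 2

In terms of $\mu_j$, the thresholds are separated by at least $(\theta_2-\theta_1)/(1+\theta_2)^2$. Lemma B(ii) therefore gives containment in QMA.

For hardness, we first note how to round a Hamiltonian to a Pauli average. Consider $\sum_{i=1}^dc_iP_i$ with $c_i\ge0$ and $\sum_ic_i\le1$. List $2\lfloor Rc_i/2\rfloor$ copies of each $P_i$, and fill the remaining places with pairs $I,-I$. The error in operator norm is at most $2d/R$, so any inverse-polynomial accuracy needs only polynomial $R$.

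Pauli averages are also closed under negation, tensor products and half-sums. For half-sums, repeat the shorter list until the lengths agree.

Biamonte and Love [16] proved that the ground energy is QMA-hard to estimate to inverse-polynomial precision for real combinations of $X_i$, $Z_i$, $X_iX_j$ and $Z_iZ_j$ with polynomially bounded coefficients. Subtract such a Hamiltonian from the midpoint of its two thresholds, rescale, and round. This shows that the following problem is QMA-hard: given a Pauli average $\hat H$ and a polynomially bounded integer $1/\delta$, decide whether

$$e_1\ge\delta\quad\text{(yes)}\qquad\text{or}\qquad e_1\le-\delta\quad\text{(no)}. \tag{C1}$$

By Eq. (5), the two cases give $\beta_2^2\le64/(3+\delta)^2-1$ and $\beta_2^2\ge64/(3-\delta)^2-1$. These thresholds differ by $\Omega(\delta)$. ∎

### 2. Proof of Theorem 3

*(a)* The argument is related to the identity check on basis states of Ref. [17]. Take an amplified QCMA verifier that first copies its witness, so that it is also sound against quantum witnesses. Let $\Pi_0$ project onto zero ancillas, and let $\Pi_1$ be the accepting projector pulled back through the verifier.

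For an exponentially small $\varepsilon$, a no-instance has $\|\Pi_1\Pi_0\|\le\varepsilon$. A yes-instance has a basis state $|z\rangle$ in the range of $\Pi_0$ with $\|(I-\Pi_1)|z\rangle\|\le\varepsilon$.

Add a flag qubit and define the involutions

$$R_0=I+(Z-I)\otimes\Pi_0,\qquad R_1=I+(\mathrm{Had}-I)\otimes\Pi_1 .$$

Let $D$ apply a Hadamard gate to every other qubit when the flag is one. Set

$$\hat U=\mathrm{Had}^{\otimes L}\,D\,(R_1R_0)^2\,D .$$

No further qubits are needed, because $R_0$ can borrow a witness qubit.

In a no-instance, $\|[R_0,R_1]\|\le8\varepsilon$, so $\hat U=\mathrm{Had}^{\otimes L}+O(\varepsilon)$. By Eq. (B1), $T$ is within $O(\varepsilon)$ of a rank-one matrix. Hence $\beta_2^2=\Omega(\varepsilon^{-2})$, which exceeds $p$ for large instances.

In a yes-instance, the identity $(\mathrm{Had}\,Z)^2=XZ$ gives $\hat U|0,z\rangle=|-,z\rangle+O(\varepsilon)$. The diagonal entry of $TT^\top$ at $(0,z)$ is therefore $1/2+O(\varepsilon)$. Every diagonal entry is at most $1/K+\mu_2$. For large instances this gives $\mu_2\ge1/3$, that is, $\beta_2^2\le2$.

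*(b)* Torán [18] proved $\mathrm{NP}^{\mathrm{PP}}=\exists\cdot\mathrm{C_=P}$. Thus, given a Boolean circuit $\phi$ on $n+m$ bits, it is $\mathrm{NP}^{\mathrm{PP}}$-hard to decide whether some $v\in\{0,1\}^n$ satisfies

$$\Gamma(v):=\sum_{z\in\{0,1\}^m}(-1)^{\phi(v,z)}=0 .$$

Pad $v$ so that $n$ is at least the original size of $\phi$. Let the input be $u=(v,e)$, where $e$ has $M=2n+2m+1$ bits.

If $e=0$, the reservoir prepares $|v,0^m\rangle$. Otherwise it prepares the fixed state

$$2^{-(n+m)/2}\sum_{v',z}(-1)^{\phi(v',z)}\,|v'\rangle\otimes\mathrm{Had}^{\otimes m}|z\rangle ,$$

with all work qubits returned to zero. As in Ref. [19], the outcome law $\bar x$ of this state satisfies $\bar x_{(v',0)}=2^{-n-2m}\,\Gamma(v')^2$.

If $\Gamma(v)=0$ for some $v$, then the outcome $(v,0)$ occurs exactly when $u=(v,0)$. This feature is nonconstant and noiseless, so $\beta_2^2=0$.

Otherwise, put $d=\mathbb E_u[x]$. Then $d\ge(1-2^{-M})\bar x$ entrywise, and in particular $d_{(v,0)}\ge2^{-n-2m-1}$ for every $v$. Since $\mathbf G+\mathbf V=\mathrm{diag}(d)$,

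$$\sum_k\mu_k=\mathbb E_u\sum_{k:\,d_k>0}\frac{x_k(u)^2}{d_k}\le1+2^{-M}\,2^{n+2m+1}=1+2^{-n}.$$

The two terms bound the contributions of $e\ne0$ and $e=0$. Hence $\beta_2^2\ge2^n-1$. ∎

### 3. Proof of Theorem 4

*(a)* Let $F_0$ be the given circuit and $T_0$ its symmetric transition matrix. Prepare the seed qubits and one control qubit in $|+\rangle$. Apply the controlled $F_0$, and accept if the control is found in $|+\rangle$. The acceptance operator on the $q$ register is $(I+T_0)/2$, so Lemma B(ii) with $j=2$ gives containment in QMA.

For hardness, take Eq. (A1) with $A=(3I+\hat H)/4$. The second largest eigenvalue of $T_0$ is $(3+e_1)/8$, which decides problem (C1).

*(b)* The ground energy is zero, so the gap is the second lowest eigenvalue. Measuring a random term gives a circuit whose acceptance operator is $I$ minus the average of the terms. Lemma B(ii) again gives containment.

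For hardness, write the test circuit of part (a) with $\tau$ NOT, CNOT and Toffoli gates, borrowing a wire where needed. Apply the circuit-to-Hamiltonian construction with a unary clock [20], in the stoquastic form of Ref. [11]. It yields a sum $H_0$ of 6-local stoquastic positive semidefinite terms that check the clock, the $|+\rangle$ ancillas and the propagation. The kernel $\mathcal S$ of $H_0$ consists of the history states of all states of the $q$ register. Its nonzero eigenvalues are at least some $\gamma=\Omega(\tau^{-3})$, with $\gamma\le1$ [11, 21].

Let $H_{\rm out}$ project onto the final clock value with the control in $|-\rangle$. This term is also stoquastic. Its compression to $\mathcal S$ is unitarily equivalent to

$$N=\frac{I-T_0}{2(\tau+1)} .$$

Consider $H_0+\omega H_{\rm out}$ with $\omega=\gamma\delta/(64(\tau+1))$. The history state of the uniform superposition is annihilated by every term, so this Hamiltonian is frustration-free.

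Bounding the off-diagonal blocks by $2\omega ab\le2\omega^2a^2/\gamma+\gamma b^2/2$ gives

$$H_0+\omega H_{\rm out}\ \succeq\ \big(\omega N-2\omega^2/\gamma\big)\oplus\gamma/2\qquad\text{on }\mathcal S\oplus\mathcal S^\perp .$$

By the min–max principle, the second lowest eigenvalue lies in $[E_*-2\omega^2/\gamma,\ E_*]$, where

$$E_*=\frac{\omega\,(5-e_1)}{16(\tau+1)} .$$

This interval is positive, so the ground state is unique. The two cases of (C1) change $E_*$ by at least $\omega\delta/(8(\tau+1))$, which is four times the length of the interval. ∎

## Appendix D: Generalization Error and Eigentask Descriptions

### 1. Proof of Theorem 5(a)

The state $K^{-1/2}\sum_uf(u)|u\rangle$ can be prepared efficiently, and its coefficients in the eigentask basis are the $a_k$. The function $h_S$ is $S$-Lipschitz on $[0,1]$. Apply Lemma B(i) with $\eta=1/(100S)$ and average $h_S(\tilde\mu)$ over repetitions. This estimates $1-E(K)$ to within $0.1$, so the problem is in BQP.

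For hardness we use the idling device from the guided Hamiltonian problem [22]. Take a BQP computation on $|0\cdots0\rangle$ with exponentially small error, written with Hadamard, NOT and Toffoli gates [23]. Prefix identity gates until the number of clock values is a power of two and at least $99\%$ of them precede the first nontrivial gate.

Kitaev's Hamiltonian with a binary clock [20] is real and positive semidefinite. Its terms act on logarithmically many qubits, so it has polynomially many Pauli terms. In a no-instance it is bounded below by an inverse polynomial. In a yes-instance the history state $\Phi$ has exponentially small energy.

Conjugate by Hadamard gates on the clock, and rescale so that the absolute Pauli coefficients sum to at most one. Call the result $\hat H$, and let $\gamma\le1$ be the inverse-polynomial lower bound for no-instances. In the new basis,

$$\langle0|\Phi\rangle\ge0.99-0.01,\qquad\text{so}\qquad\big\||0\rangle-\Phi\big\|\le0.2 .$$

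Round $\hat H$ to a Pauli average $A$ with $\|A-\hat H\|\le\gamma/1000$, and apply Theorem 1. Take $f=J|0\rangle=(-1)^{u_1}$ and $S=\lceil1000/\gamma^2\rceil$. By Eq. (4),

$$1-E(K)=\langle0|\,h_S(A^2/4)\,|0\rangle .$$

In a no-instance, $A^2/4\succeq\gamma^2/5$. Since $1-h_S(\mu)\le1/(S\mu)$, we get $E(K)\le0.005$.

In a large yes-instance, $\|A\Phi\|\le\gamma/500$. Since $h_S(\mu)\le\min(1,S\mu)$,

$$\sqrt{1-E(K)}\le\big\||0\rangle-\Phi\big\|+\tfrac12\sqrt S\,\|A\Phi\|\le0.24 .$$

Hence $E(K)\ge0.9$. ∎

### 2. Proof of Theorem 5(b)

*Containment.* The witness consists of a classical multiple $t\in[0,1]$ of $\Delta/8$ and a state for Lemma B(ii), with $j=K_L$ and $\eta=\Delta/4$. The verifier first runs that test.

It then applies Lemma B(i) to fresh copies of the target state, with accuracy $\min(\Delta/8,\,1/(100S))$. With confidence $0.99$, it estimates

$$C_t=\mathbb E\big[h_S(\tilde\mu)\,\mathbf 1[\tilde\mu\ge t-\Delta/2]\big]$$

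to within $0.1$. It accepts if the first test passes and the estimate is at most $1/2$.

In a yes-instance, choose $t\in(\mu_{K_L}-\Delta/8,\ \mu_{K_L}]$. The first test passes with probability at least $0.9$. By promise (7), every discarded eigentask with $a_k\ne0$ has $\mu_k\le\mu_{K_L}-\Delta$, so its estimate falls below $t-\Delta/2$. Thus

$$C_t\le1-E(K_L)+0.02<0.4 ,$$

and the verifier accepts with probability at least $0.89$.

In a no-instance, there are two possibilities. If $\mu_{K_L}\le t-\Delta/4$, the first test passes with probability at most $0.1$. Otherwise every kept eigentask has its estimate above $t-\Delta/2$. Then

$$C_t\ge1-E(K_L)-0.02>0.6 ,$$

and the verifier accepts with probability at most $0.01$.

*Hardness.* Start from problem (C1). After adding idle qubits and decreasing $\delta$, we may assume that $n$ is a power of two and $\delta\le1/n$. On $n+1$ qubits, define the Pauli average

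$$\hat H'=\frac12\Big(|1\rangle\langle1|\otimes\hat H\;-\;|0\rangle\langle0|\otimes\frac1n\sum_{i=1}^n|1\rangle\langle1|_i\Big).$$

The all-zero state is an eigenvector with eigenvalue zero. In a no-instance, every other eigenvalue is at most $-\delta/2$. In a yes-instance, the largest eigenvalue is at least $\delta/2$.

Use the reservoir of Eq. (5) for $\hat H'$, and set $K_L=2$ and $\Delta=\delta/32$. The target $f=(-1)^{u_1}$ is an exact eigentask with $\mu=9/64$, that is, $\beta^2=55/9$. The map $e\mapsto(3+e)^2/64$ has derivative at least $1/16$ on $[-1,1]$.

In a no-instance, $\mu_2=9/64$ and $\mu_3\le9/64-\Delta$. Promise (7) holds and $y^{(2)}=\pm f$. Therefore $E(2)=55/(9S+55)$, which is at most $1/3$ for $S\ge13$.

In a yes-instance, $\mu_2\ge9/64+\Delta$. Promise (7) holds again, and $f$ is orthogonal to both kept eigentasks. Therefore $E(2)=1$. ∎

### 3. Proof of Theorem 6

We give a QCMA verifier for problem (C1), using the reservoir of Eq. (5). As for guidable Hamiltonians [24], the classical witness serves to prepare a trial state.

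The witness describes a circuit $Y$ that represents $g$. The verifier makes $Y$ act on a copy of $u$ in its workspace, so the input register is preserved. One trial has three steps.

1. Apply $Y^\dagger Z_{\rm out}Y$ to the uniform superposition of inputs, and require the workspace to return to zero. The resulting unnormalized state is $K^{-1/2}\sum_ug(u)|u\rangle$.
2. Measure the projector onto $|+\rangle^{\otimes L}$ and require the orthogonal outcome. This removes the constant eigentask.
3. Apply Lemma B(i) with $\eta=\delta/32$, and require $\tilde\mu>9/64$.

In a yes-instance, $\mu_2\ge9/64+\delta/16$. The circuit supplied by the hypothesis then passes a trial with probability at least $1/(2p^2)$.

In a no-instance, $\mu_2\le9/64-\delta/16$. Every circuit then passes with exponentially small probability.

The verifier runs $\lceil10p^2\rceil$ independent trials and accepts if any of them passes. Thus the QMA-hard problem (C1) lies in QCMA. ∎
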